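# Atomic Norm Minimization for Decomposition into Matrix-Valued Exponentials: Sharp Support Size and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hermitian $n\times n$ matrix-valued measures on the circle that have prescribed Fourier coefficients of order $|m|\le M$ and minimal total variation, measured with the trace norm. For $n=1$, Condat showed that $2M$ atoms suffice and characterized uniqueness. We treat all $n\geq1$ and $M\geq1$. Some minimizer is supported on at most $2Mn$ points, and this bound is optimal. If each point is counted with the rank of its mass, some minimizer has at most $2Mn+\lfloor n/(2F_M)\rfloor$ atoms, where $F_M$ is the $M$th Fibonacci number. This bound is optimal when $M=1$ or $n<2F_M$. The minimizer is unique if and only if no minimizer has an absolutely continuous part, a property that can be tested by semidefinite programming. We also give sharp bounds for rectangular complex coefficients.

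**keywords:** atomic norm, matrix-valued measure, truncated moment problem, block Toeplitz matrix, total variation norm, super-resolution

## 1 Introduction

A signal made of a few complex exponentials is described by their frequencies and amplitudes. When several channels interact, each frequency carries a matrix, and the simplest components are exponentials with amplitudes of rank one. It is then natural to ask how many components a decomposition of least total amplitude needs, and whether the data determine it.

Let $\mathbb T$ be the unit circle, $\lambda$ its normalized Lebesgue measure, and $\mathrm j=\sqrt{-1}$. The star denotes the conjugate transpose. Fix integers $M,n\ge1$ and consider the real vector space
$$\mathbb V=\{v=(v_m)_{m=-M}^M:\ v_m\in\mathbb C^{n\times n},\ v_{-m}=v_m^*\}.$$
Let $\mathcal M$ be the space of Borel measures on $\mathbb T$ with values in the Hermitian $n\times n$ matrices. We write $(\mathcal F\mu)_m=\int z^{-m}\mathrm d\mu(z)$ for $|m|\le M$, and say that $\mu$ *explains* $v$ if $\mathcal F\mu=v$. Our subject is the problem
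$$\underset{\mu\in\mathcal M}{\text{minimize}}\ \|\mu\|_{\rm TV}\quad\text{s.t.}\quad\mathcal F\mu=v,\tag{1}$$
where the total variation is induced by the trace norm.

For $n=1$, Condat [1, Propositions 1 and 2] proved that the Toeplitz matrix of $v$ has a unique splitting of least trace into two positive semidefinite Toeplitz matrices. He deduced that (1) has a solution with at most $2M$ atoms, and that the solution is unique unless this matrix is positive or negative definite. Debarre, Denoyelle and Fageot [2] reached the same characterization with dual certificates, a tool developed for super-resolution in [3, 4].

For $n\geq2$, the positive case is well understood. Decompositions of positive semidefinite block Toeplitz matrices, and their uniqueness, are treated in [5–7]. Semidefinite representations of atomic norms with vector or matrix amplitudes are given in [8, 9]. For signed data, general representer theorems [10, 11] yield $(2M+1)n^2$ atoms, and the positive theory applied to each sign yields $2(M+1)n$. We know of no earlier sharp bound or uniqueness criterion for (1) when $n\geq2$.

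Our main theorem contains Condat's as the case $n=1$. For every $n$, it gives the optimal number $2Mn$ of frequencies and a necessary and sufficient condition for uniqueness. It also lowers the number of atoms to $2Mn+\lfloor n/(2F_M)\rfloor$, which is optimal for $M=1$ and for $n<2F_M$.

The scalar proof does not carry over, because three facts change when $n\geq2$. The splitting of least trace need not be unique. Indefinite data can have infinitely many minimizers. And $2Mn$ atoms do not suffice when $M=1$.

Sections 2–4 collect standard material. Section 5 states the main theorem and settles uniqueness, by spreading the difference of two discrete solutions into a density. Section 6 bounds the support by a winding number argument, and Section 7 bounds the number of atoms. Section 8 shows sharpness, and Section 9 deals with rectangular coefficients.

## 2 Atomic decompositions and atomic norm

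Write $\mu\in\mathcal M$ as $\mathrm d\mu=H\,\mathrm d\tau$, with $\tau$ a positive scalar measure. The positive and negative parts of $H$ define positive measures $\mu^\pm$, and
$$\|\mu\|_{\rm TV}=\int\|H\|_1\,\mathrm d\tau=\operatorname{tr}(\mu^++\mu^-)(\mathbb T).$$
The value of (1) is the *atomic norm* $\|v\|_{\rm a}$. It is finite, and it is attained by weak-$*$ compactness. We call the solutions of (1) *minimal measures*.

A measure is *discrete* if its support is finite. Its *rank* is then $\operatorname{rk}\mu=\sum_z\operatorname{rank}\mu(\{z\})$. The *atoms* are $\mathrm a(z,u)=\mathcal F(uu^*\delta_z)$, for $z\in\mathbb T$ and unit vectors $u\in\mathbb C^n$. By diagonalizing the masses, we see that a minimal measure of rank at most $K$ exists if and only if
$$v=\sum_{k=1}^Kc_k\,\mathrm a(z_k,u_k)\quad\text{with } c_k\in\mathbb R,\quad\sum_k|c_k|=\|v\|_{\rm a}.$$

Throughout, $Q(z)=\sum_{|m|\le M}Q_mz^m$ is a trigonometric polynomial that is Hermitian on $\mathbb T$. Set $\langle Q,v\rangle=\sum_m\operatorname{tr}(Q_mv_{-m})$. This equals $\int\operatorname{tr}(Q\,\mathrm d\mu)$ whenever $\mu$ explains $v$. The norm dual to $\|\cdot\|_{\rm a}$ is $\max_{\mathbb T}\|Q\|$. Hence $v$ has a *certificate*, that is, a polynomial $Q$ with $-I\preceq Q\preceq I$ on $\mathbb T$ and $\langle Q,v\rangle=\|v\|_{\rm a}$.

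**Remark 1.** Let $-I\preceq Q\preceq I$, and let $\nu^\pm$ be positive measures such that $\mu=\nu^+-\nu^-$ explains $v$. Then
$$\operatorname{tr}(\nu^++\nu^-)(\mathbb T)-\langle Q,v\rangle=\int\operatorname{tr}\big((I-Q)\,\mathrm d\nu^+\big)+\int\operatorname{tr}\big((I+Q)\,\mathrm d\nu^-\big)\geq0.$$
Equality holds if and only if
$$Q\nu^+=\nu^+\quad\text{and}\quad Q\nu^-=-\nu^-.\tag{2}$$
In that case $\mu$ is minimal and $Q$ is a certificate. Moreover $\nu^\pm=\mu^\pm$, since the two densities have orthogonal ranges. Conversely, the parts $\mu^\pm$ of any minimal measure satisfy (2) with any certificate.

## 3 Relation to block Toeplitz matrices

Let $\mathcal P_l$ be the space of polynomials of degree at most $l$ with coefficients in $\mathbb C^n$, each identified with its column of coefficients. Set $\mathrm T(v)=(v_{i-k})_{i,k=0}^M$. If $\mu$ explains $v$, then
$$g^*\mathrm T(v)f=\int g(z)^*\,\mathrm d\mu(z)\,f(z),\qquad f,g\in\mathcal P_M.$$
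We also say that $\mu$ explains the matrix $\mathrm T(v)$.

Let $V=\mathrm T(v)\succeq0$ have kernel $N$. The Toeplitz structure gives
$$f\in N\iff zf\in N,\qquad f\in\mathcal P_{M-1}.\tag{3}$$
We call $V$ *flat* if $\mathcal P_M=\mathcal P_{M-1}+N$. Equivalently, $V$ has the same rank as its leading $Mn\times Mn$ submatrix. Flatness is preserved when the kernel grows. For $n=1$, (3) shows that flat means singular.

**Lemma 1.** *Let $R$ be a trigonometric polynomial of degree at most $M$, with $R\succeq0$ on $\mathbb T$ and $\det R\not\equiv0$. Let $\nu$ be a positive measure with $R\nu=0$. Then $\nu$ is discrete and $\operatorname{rk}\nu\le Mn$. If equality holds, then*
$$\det R(z)=c\prod_{k=1}^{Mn}|z-p_k|^2,\qquad z\in\mathbb T,$$
*where $c>0$ and the $p_k$ are the support points of $\nu$, repeated according to the ranks of their masses.*

Proof: $\nu$ is supported on the finite zero set of $\det R$. Suppose that $\nu(\{w\})$ has rank $l$, and complete an orthonormal basis of its range. In this basis, the first $l$ diagonal entries of $R$ are smooth, nonnegative and zero at $w$. Hadamard's inequality gives $\det R(z)=O(|z-w|^{2l})$. Since $\det R$ has degree at most $Mn$, it has at most $2Mn$ zeros with multiplicity. □

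## 4 Case of positive decompositions

The following block form of Carathéodory's Theorem is classical; see [5–7], and [12] for prescribed nodes on the real line. We recall the proof by unitary extension to obtain the exact form that we need.

**Carathéodory's Theorem.** *Let $V=\mathrm T(v)\succeq0$.*

(a) *For every $\zeta\in\mathbb T$, a positive measure of rank $\operatorname{rank}V$ explains $v$ and has at most $Mn$ support points other than $\zeta$. If $V$ is not flat, this measure can be taken to have nonzero mass at $\zeta$.*

(b) *Every discrete positive measure explaining $v$ has rank at least $\operatorname{rank}V$.*

(c) *If $V$ is flat, every positive measure explaining $v$ is discrete, of rank at most $Mn$.*

Proof: (a) Give $\mathcal H=\mathcal P_M/\ker V$ the inner product defined by $V$, and let $\mathcal H_0$ be the image of $\mathcal P_{M-1}$. Multiplication by $z$ induces an isometry $S:\mathcal H_0\to\mathcal H$.

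Suppose first that $\zeta$ is not an eigenvalue of $S$. The space $\mathcal K=((S-\zeta)\mathcal H_0)^\perp$ has dimension $\dim\mathcal H-\dim\mathcal H_0$. If $h\in\mathcal K\cap\mathcal H_0$, then $\langle Sh,h\rangle=\zeta\|h\|^2$, so $Sh=\zeta h$ and $h=0$. We may therefore define $U=S$ on $\mathcal H_0$ and $U=\zeta$ on $\mathcal K$. This operator is unitary, because $\langle Sh,\zeta k\rangle=\langle h,k\rangle$ for $h\in\mathcal H_0$ and $k\in\mathcal K$. By taking limits, we get for every $\zeta\in\mathbb T$ a unitary extension $U$ of $S$ with $\operatorname{rank}(U-\zeta)\le\dim\mathcal H_0\le Mn$.

Let $E_w$ be the spectral projections of $U$, and let $\iota:\mathbb C^n\to\mathcal H$ map a vector to the class of the constant polynomial. Then $\nu=\sum_w\iota^*E_w\iota\,\delta_w$ explains $v$. The spaces $U^k\iota\mathbb C^n$ span $\mathcal H$, so $\operatorname{rank}\nu(\{w\})=\operatorname{rank}E_w$. This proves (a).

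(b) Each matrix $\mathrm T(\mathrm a(z,u))$ has rank one.

(c) The kernel of $V$ contains the columns of a monic $n\times n$ polynomial $P$ of degree $M$. Apply Lemma 1 to $R=PP^*$. □

## 5 General case

Following [1], we consider the semidefinite program
$$\text{minimize }\operatorname{tr}(V^++V^-)\quad\text{s.t.}\quad V^\pm=\mathrm T(v^\pm)\succeq0,\quad v^+-v^-=v.\tag{4}$$
We call its solutions $(V^+,V^-)$ the *Jordan pairs* of $v$. They form a compact convex set.

**Remark 2.** By Remark 1 and Carathéodory's Theorem, the value of (4) is $(M+1)\|v\|_{\rm a}$. The minimal measures are exactly the differences $\mu=\nu^+-\nu^-$, where $\nu^\pm$ are positive measures explaining the two matrices of a Jordan pair, and then $\mu^\pm=\nu^\pm$. In particular, each Jordan pair yields a minimal measure of rank $\operatorname{rank}V^++\operatorname{rank}V^-$.

By (2), $v_0^++v_0^-=\int Q\,\mathrm d\mu=\sum_mQ_mv_{-m}$ for any certificate $Q$. So all Jordan pairs have the same $v_0^+$.

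**Remark 3.** In a convex set of pairs of positive semidefinite matrices, a pair in the relative interior dominates a positive multiple of every other pair. Its two kernels are thus contained in the corresponding kernels of every other pair. The same holds for any pair of maximal total rank.

Let $F_1=F_2=1$ and $F_{l+2}=F_{l+1}+F_l$.

**Main Theorem.** *Let $M,n\ge1$ and $v\in\mathbb V$.*

(i) *Some minimal measure is supported on at most $2Mn$ points. This bound is optimal for all $M$ and $n$.*

(ii) *Some minimal measure has rank at most*
$$2Mn+\Big\lfloor\frac n{2F_M}\Big\rfloor .$$
*This bound is optimal if $M=1$ or $n<2F_M$.*

(iii) *The following are equivalent:*

- (a) *the minimal measure is unique;*
- (b) *every minimal measure is singular with respect to $\lambda$;*
- (c) *both matrices of every Jordan pair are flat;*
- (d) *both matrices of some Jordan pair of maximal total rank are flat.*

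*In that case, the minimal measure $\mu$ is discrete and $\operatorname{rk}\mu^\pm=\operatorname{rank}V^\pm\le Mn$.*

(iv) *If $v$ has several Jordan pairs, then neither matrix of a pair of maximal total rank is flat. For all $M\ge1$ and $n\ge2$, this happens for some $v$ with $\mathrm T(v)$ indefinite.*

**Remark 4.** Let $n=1$. If $V^+$ is nonsingular, then $V^-=0$, since otherwise a small multiple of $V^-$ could be subtracted from both matrices. The same holds with the signs exchanged. So (iv) gives uniqueness of the Jordan pair, and (iii) says that (1) has a unique solution unless $\mathrm T(v)$ is definite. Together with (ii), this recovers the conclusions of [1].

Parts (iii) and (iv) rest on the following construction.

**Proposition 1.** *Let $\mu_1,\mu_2$ be discrete minimal measures. There is a minimal measure $\nu$ such that, for each sign, $\nu^\pm$ has a nonzero absolutely continuous part whenever $\mu_1^\pm\ne\mu_2^\pm$.*

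Proof: Fix a certificate $Q$. Let $Z$ be the union of the two supports, and set
$$h_w(z)=\frac{w+z}{w-z},\qquad\sigma_w^\pm=(\mu_1^\pm-\mu_2^\pm)(\{w\}),\qquad G^\pm=\sum_{w\in Z}\sigma_w^\pm h_w,\qquad G=G^+-G^-.$$
We have $h_w(z)=1+2\sum_{m\geq1}w^{-m}z^m$ near $0$, and $h_w(1/\bar z)=-\overline{h_w(z)}$. Hence $G^\pm$ are skew-Hermitian on $\mathbb T\setminus Z$. Since $\mathcal F\mu_1=\mathcal F\mu_2$,
$$G(z)=O(z^{M+1})\ \text{ at }0,\qquad G(z)=O(z^{-M-1})\ \text{ at }\infty.\tag{5}$$
By (2), $Q(w)\sigma_w^\pm=\pm\sigma_w^\pm$. We first extend this relation from the residues to the functions:
$$QG^\pm=\pm G^\pm.\tag{6}$$

The rational function $QG-(G^++G^-)$ has no pole in $Z$, and by (5) it has none at $0$ or $\infty$. So it is constant. Its values at $0$ and $\infty$ are opposite, so $QG=G^++G^-$.

Next, put $R=I-Q^2$, which is positive semidefinite on $\mathbb T$. The rational function $\varphi=\operatorname{tr}(GRG)$ vanishes at $0$ and $\infty$, by (5). On the circle, $\varphi=-\|R^{1/2}G\|_{\rm F}^2$. For $\sigma=\sigma_w^+-\sigma_w^-$, the function $\operatorname{tr}(\sigma R(z)\sigma)$ is smooth and nonnegative on $\mathbb T$ and vanishes at $w$. Thus $R(z)^{1/2}\sigma=O(|z-w|)$, and $\varphi$ is bounded on $\mathbb T\setminus Z$.

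It follows that $\varphi$ has no pole, so $\varphi=0$ and $RG=0$. This gives $Q(G^++G^-)=G$, and (6) follows.

By (6), $G^+$ and $G^-$ have orthogonal ranges on the circle. As they are skew-Hermitian there, $G^+G^-=G^-G^+=0$. Define
$$\kappa=\Big(1+\sum_{w\in Z}h_w\Big)^{-1},\qquad P=-\kappa\big((G^+)^2-(G^-)^2\big)=-\kappa\,G\,(G^++G^-).$$
The function $\kappa$ is holomorphic near the closed unit disk. It has simple zeros at the points of $Z$, and $\operatorname{Re}\kappa=|\kappa|^2>0$ on $\mathbb T\setminus Z$. By (5), $P=O(z^{M+1})$ at $0$.

Near $w\in Z$, we have $\kappa(G^\pm)^2=(\sigma_w^\pm)^2h_w+O(1)$. Therefore
$$P_0=P+\sum_{w\in Z}\big((\sigma_w^+)^2-(\sigma_w^-)^2\big)h_w$$
is holomorphic near the closed disk. Its Hermitian part on $\mathbb T$ is $W^+-W^-$, where $W^\pm=|\kappa|^2G^\pm(G^\pm)^*$ are bounded and positive semidefinite.

For $m\geq1$, the $m$th Taylor coefficient of $P_0$ is twice the $m$th Fourier coefficient of $W^+-W^-$. For $m=0$, its Hermitian part is the mean of $W^+-W^-$. Since $P=O(z^{M+1})$, the measures
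$$\eta^\pm=W^\pm\lambda-\sum_{w\in Z}(\sigma_w^\pm)^2\delta_w$$
satisfy $\mathcal F\eta^+=\mathcal F\eta^-$.

The range of $\sigma_w^\pm$ is contained in that of $(\mu_1^\pm+\mu_2^\pm)(\{w\})$. So $\nu^\pm=\frac12(\mu_1^\pm+\mu_2^\pm)+\varepsilon\eta^\pm$ are positive for small $\varepsilon>0$. Their difference explains $v$, and they satisfy (2) by (6). Hence $\nu=\nu^+-\nu^-$ is minimal. Finally, $W^\pm\not\equiv0$ whenever $\mu_1^\pm\ne\mu_2^\pm$. □

Proof of (iii): A discrete minimal measure exists, so (a) implies (b).

Suppose that a matrix of some Jordan pair is not flat. Part (a) of Carathéodory's Theorem gives two distinct discrete positive measures explaining it: choose the second $\zeta$ outside the support of the first. We obtain two distinct discrete minimal measures, and Proposition 1 contradicts (b). So (b) implies (c).

Under (c), every minimal measure is discrete, and Proposition 1 excludes two distinct ones. So (c) implies (a). Remark 3 shows that (c) and (d) are equivalent. The ranks are given by Remark 2 and Carathéodory's Theorem. □

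Proof of the first assertion of (iv): Two distinct Jordan pairs differ in both components. They yield discrete minimal measures with $\mu_1^+\ne\mu_2^+$ and $\mu_1^-\neq\mu_2^-$. Proposition 1 gives a minimal measure whose two parts are both nondiscrete. Neither matrix of its Jordan pair is flat, and Remark 3 concludes. □

**Remark 5.** A matrix $V\succeq0$ is not flat exactly when the coefficients of $z^M$ of the elements of its kernel fail to span $\mathbb C^n$. This is equivalent to $V\succeq\operatorname{diag}(0,\dots,0,E)$ for some nonzero $E\succeq0$. So one more semidefinite program decides uniqueness. Maximize $\operatorname{tr}(E^++E^-)$ over the Jordan pairs and the matrices $E^\pm\succeq0$ with $V^\pm\succeq\operatorname{diag}(0,\dots,0,E^\pm)$. The minimal measure is unique if and only if the value is zero.

## 6 Decomposition with at most $2Mn$ frequencies

We now prove the bound in (i). We make positive mass slightly cheaper at a point $\zeta$ and negative mass slightly cheaper at $1$, and then move $\zeta$ around the circle.

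**Proposition 2.** *For every $\varepsilon\in(0,1)$, some measure explaining $v$ has at most $2Mn$ support points and total variation at most $\|v\|_{\rm a}/(1-\varepsilon)$.*

Proof: Set $K=Mn$. For $\zeta\in\mathbb T$, let $\mathcal C_\zeta$ be the convex hull of all the elements
$$\pm\mathrm a(z,u),\qquad(1-\varepsilon)^{-1}\mathrm a(\zeta,u),\qquad-(1-\varepsilon)^{-1}\mathrm a(1,u).$$
This compact set contains the unit ball of $\|\cdot\|_{\rm a}$ and depends continuously on $\zeta$ in the Hausdorff metric. Its gauge $t(\zeta)$ at $v$ is therefore continuous, and $t(\zeta)\le\|v\|_{\rm a}$.

For each $\zeta$, choose discrete positive measures $\nu^\pm$ and matrices $C^\pm\succeq0$ such that
$$v=\mathcal F(\nu^++C^+\delta_\zeta-\nu^--C^-\delta_1),\qquad t(\zeta)=\operatorname{tr}(\nu^++\nu^-)(\mathbb T)+(1-\varepsilon)\operatorname{tr}(C^++C^-).\tag{7}$$
By polarity, $t(\zeta)$ is the maximum of $\langle Q,v\rangle$ under the constraints
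$$-I\preceq Q\preceq I,\qquad Q(\zeta)\preceq(1-\varepsilon)I,\qquad Q(1)\succeq-(1-\varepsilon)I.$$
As in Remark 1, every maximizer satisfies $(I\mp Q)\nu^\pm=0$. The matrices $I-Q(\zeta)$ and $I+Q(1)$ are invertible. Hence $\nu^+$ has no mass at $\zeta$, $\nu^-$ has no mass at $1$, and Lemma 1 gives $\operatorname{rk}\nu^\pm\le K$.

We claim that one of these two inequalities is strict for some $\zeta$. Suppose not. By Lemma 1, for every $\zeta$ and every maximizer $Q$,
$$\det(I-Q(z))=c\prod_{k=1}^K|z-p_k|^2,\qquad\det(I+Q(z))=c'\prod_{k=1}^K|z-q_k|^2.\tag{8}$$
Here $c,c'>0$, and the points $p_k\ne\zeta$ and $q_k\ne1$ are those of $\nu^+$ and $\nu^-$. In particular, they do not depend on the choice of $Q$.

The unordered lists $(p_k)$ and $(q_k)$ are continuous in $\zeta$. Indeed, let $\zeta_i\to\zeta$, and pass to any subsequence along which the maximizers and the lists converge. By continuity of $t$, the limit polynomial is a maximizer at $\zeta$. Its two determinants are not identically zero, so (8) identifies the limit lists with the lists at $\zeta$.

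Write $p_k=\zeta\mathrm e^{\mathrm j\theta_k}$ and $q_k=\mathrm e^{\mathrm j\theta_k'}$, with $\theta_k,\theta_k'\in(0,2\pi)$. Then $\Theta=\sum_k\theta_k$ and $\Theta'=\sum_k\theta'_k$ are continuous real functions of $\zeta\in\mathbb T$.

The coefficients of $z^K$ in (8) are $\det(-Q_M)$ and $\det Q_M$. Comparing their arguments gives $\prod_kp_k=(-1)^n\prod_kq_k$, that is,
$$\zeta^K=(-1)^n\mathrm e^{\mathrm j(\Theta'(\zeta)-\Theta(\zeta))},\qquad\zeta\in\mathbb T.$$
The left side has winding number $K\geq1$, and the right side has winding number zero. This proves the claim.

Suppose that $\operatorname{rk}\nu^+<K$ for some $\zeta$; the other case is symmetric. Then $\nu^++C^+\delta_\zeta$ has at most $K-1$ support points other than $\zeta$. By Carathéodory's Theorem, we can replace $\nu^-+C^-\delta_1$ by a positive measure with the same coefficients and at most $K$ support points other than $\zeta$. The difference explains $v$ and has at most $(K-1)+K+1=2K$ support points. By (7), its total variation is at most $t(\zeta)/(1-\varepsilon)$. □

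Let $\varepsilon\to0$. Along a subsequence, the $2Mn$ locations and the corresponding masses converge. The limit is a minimal measure, which proves the bound in (i).

## 7 Number of atoms

To prove the bound in (ii), we fix $v_1^+,\dots,v_M^+$ one after the other and follow the growth of the kernels of $V^\pm$.

For $1\le m\le M$, let $\mathcal R_m=\mathbb C[z]/(z^m)$. Denote by $[f]_i$ the coefficient of $z^i$ in $f$, and set $f^\#(z)=z^Mf(1/z)$. To a pair $L=(L^+,L^-)$ of subspaces of $\mathcal P_M$, we attach:

- the total dimension $D(L)=\dim L^++\dim L^-$;
- the submodule $A_m(L)$ of $\mathcal R_m^n$ generated by the $f\in L^+\cup L^-$, and the submodule $B_m(L)$ generated by the corresponding $f^\#$;
- the integer $\alpha_m(L)=\dim\{u\in\mathbb C^n:z^{m-1}u\in A_m(L)\}$, and the integer $\beta_m(L)$ defined in the same way from $B_m(L)$;
- the maximum $\gamma_m(L)=\max(\alpha_m(L),\beta_m(L))$.

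**Remark 6.** We use three elementary facts, which also hold for $B_m$ and $\beta_m$.

1. We have $\alpha_1\le\alpha_2\le\cdots$ and $\dim A_m=\alpha_1+\dots+\alpha_m$. Multiplication by $z$ gives the inequalities, and the surjections $A_m\to A_{m-1}$ give the sum.
2. One more generator increases $\alpha_m$ by at most one. Indeed, $n-\alpha_m=\dim z^{m-1}(\mathcal R_m^n/A_m)$, and in a cyclic $\mathcal R_m$-module the elements killed by $z$ form a space of dimension at most one.
3. The linear forms vanishing on $A_m$ are the maps $f\mapsto[xf]_{m-1}$, where $x$ is a row vector over $\mathcal R_m$ with $xA_m=0$. If $\alpha_m<n$, some such $x$ has $x(0)\neq0$.

Let $\mathcal D_m$ be the space of Hermitian block Toeplitz matrices whose blocks of index $|l|\le M-m$ vanish. For row vectors $x=\sum_tx_tz^t$ and $y=\sum_sy_sz^s$ over $\mathcal R_m$, define $X=(X_{i-k})_{i,k=0}^M$ by
$$X_{M-m+1+l}=\sum_{s+t=l}y_s^*x_t,\qquad0\le l<m,$$
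all other blocks being zero. Expanding both sides shows that
$$g^*Xf=\sum_{i=0}^{m-1}\overline{[yg^\#]_i}\;[xf]_{m-1-i},\qquad f,g\in\mathcal P_M.\tag{9}$$
Thus $\Delta(x,y):=X+X^*$ belongs to $\mathcal D_m$, and its block of index $M-m+1$ is $y_0^*x_0$. If $xA_m(L)=0$ and $yB_m(L)=0$, then $\Delta(x,y)$ vanishes on $L^+$ and $L^-$.

Given positive semidefinite block Toeplitz matrices $V^\pm$, we call the set of all positive semidefinite pairs $(V^++\Delta,V^-+\Delta)$, $\Delta\in\mathcal D_m$, a *fiber of depth $m$*. Its *kernel* is the pair of kernels at a relative interior point. The next lemma is the key estimate. Its proof uses the facial reduction scheme of Borwein and Wolkowicz [13].

**Lemma 2.** *If $N$ is the kernel of a fiber of depth $m$, with $2\le m\le M$, then*
$$\gamma_m(N)+\gamma_{m-1}(N)\le D(N).$$

Proof: Set $L^\pm[m]=L^\pm+zL^\pm+\dots+z^{m-1}L^\pm$ and $h(L)=\dim L^+[m]+\dim L^-[m]$. We first show that $L=N$ satisfies
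$$\dim A_m(L)+\dim B_m(L)\le h(L).\tag{10}$$
The zero pair satisfies (10). It therefore suffices to show that any pair $L\subsetneq N$ satisfying (10) can be enlarged within $N$ while preserving (10).

Take $(V^+,V^-)$ in the relative interior of the fiber. Let $\mathcal D'$ consist of the $\Delta\in\mathcal D_m$ that vanish on $L^+$ and $L^-$. On $(L^+)^\perp\oplus(L^-)^\perp$, the matrices $(V^++\Delta)\oplus(V^-+\Delta)$, $\Delta\in\mathcal D'$, form an affine space. It contains a positive semidefinite element. It contains no positive definite one, since all members of the fiber vanish on $N$.

Separating this affine space from the positive definite cone gives matrices $Z^\pm\succeq0$, not both zero, with ranges in $(L^\pm)^\perp$, such that
$$\operatorname{tr}(Z^+V^+)=\operatorname{tr}(Z^-V^-)=0,\qquad\operatorname{tr}\big((Z^++Z^-)\Delta\big)=0\quad(\Delta\in\mathcal D').$$
Write $Z^\pm=\sum_{k\in J^\pm}f_kf_k^*$, with disjoint index sets $J^\pm$. Then $f_k\in N^\pm$ for $k\in J^\pm$. Adjoining these vectors to $L^\pm$ gives a pair $\tilde L$ with $L\subsetneq\tilde L\subset N$.

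Consider vectors indexed by $(i,k)$, with $0\le i<m$ and $k\in J^+\cup J^-$. Let $E$ be the space of the vectors $(\ell^\pm(z^if_k))_{i,k}$, where $\ell^\pm$ is a linear form on $\tilde L^\pm[m]$ vanishing on $L^\pm[m]$, and the sign is that of the set containing $k$. Then $\dim E=h(\tilde L)-h(L)$.

Define also
$$E_1=\big\{([xf_k]_{m-1-i})_{i,k}:xA_m(L)=0\big\},\qquad E_2=\big\{([yf_k^\#]_i)_{i,k}:yB_m(L)=0\big\}.$$
Both are subspaces of $E$. For $E_1$, take $\ell^\pm(g)=[xg]_{m-1}$. For $E_2$, take $\ell^\pm(g)=[y(z)z^{M+m-1}g(1/z)]_{m-1}$. By Remark 6,
$$\dim E_1=\dim A_m(\tilde L)-\dim A_m(L),\qquad\dim E_2=\dim B_m(\tilde L)-\dim B_m(L).$$

For such $x$ and $y$, both $\Delta(x,y)$ and $\Delta(\mathrm jx,y)$ lie in $\mathcal D'$. Hence $\sum_kf_k^*Xf_k=0$. By (9), this says that $E_1\perp E_2$. So $\dim E_1+\dim E_2\le\dim E$, and $\tilde L$ satisfies (10). This establishes (10) for $N$.

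Now put $N_0^\pm=N^\pm\cap\mathcal P_{M-1}$ and $r^\pm=\dim N^\pm-\dim N_0^\pm$. By (3), the elements of $N^\pm$ vanishing at zero form the space $zN_0^\pm$. So the constant coefficients of the elements of $N^\pm$ span a space of dimension $r^\pm$, and so do their coefficients of $z^M$. Consequently, every $\alpha_l(N)$ and $\beta_l(N)$ is at least $(r^++r^-)/2$.

Since $zN_0^\pm\subset N^\pm$, each further shift adds at most $r^\pm$ dimensions to $N^\pm[m]$. Thus (10) yields
$$\sum_{l=1}^m\big(\alpha_l(N)+\beta_l(N)\big)\le D(N)+(m-1)(r^++r^-).$$
Keep the two terms equal to $\gamma_m(N)$ and $\gamma_{m-1}(N)$, and bound each of the other $2m-2$ terms below by $(r^++r^-)/2$. □

The starting point of the recursion comes from a certificate. The matrix Fejér–Riesz theorem [14] states that a trigonometric polynomial of degree at most $M$ that is positive semidefinite on $\mathbb T$ equals $aa^*$ there, for a matrix polynomial $a(z)=\sum_{l=0}^Ma_lz^l$.

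We may take $a$ of size $n\times s$, with $s\geq0$ and $a_0$ injective. To see this, choose a factor of fixed size minimizing $\sum_ll\|a_l\|_{\rm F}^2$. Multiply it on the right by a unitary matrix so that the nonzero columns of $a_0$ are independent. A nonzero column of $a$ vanishing at zero could be divided by $z$, contrary to minimality, and zero columns can be deleted.

**Lemma 3.** *There are an integer $g\ge n/2$ and a pair $L$, contained in the kernels of every Jordan pair, such that $D(L)=2g$ and $\gamma_M(L)\le g$.*

Proof: Let $Q$ be a certificate. Factor $I\mp Q=a^\pm(a^\pm)^*$ as above, with $a^\pm$ of size $n\times s^\pm$. By (2), the columns of $a^\pm$ lie in $\ker V^\pm$ for every Jordan pair. Since $a_0^\pm(a_M^\pm)^*=\mp Q_{-M}$, the two matrices $a_M^\pm$ have the same rank $\rho$.

After multiplication by a constant unitary matrix, the last $s^\pm-\rho$ columns of $a^\pm$ have degree less than $M$. Multiply these columns by $z$ and call the resulting matrix $b^\pm$. Let $L^\pm$ be spanned by the columns of $a^\pm$ and $b^\pm$. By (3), $L^\pm\subset\ker V^\pm$. As $a_0^\pm$ is injective, $\dim L^\pm=2s^\pm-\rho$. So $D(L)=2g$, with $g=s^++s^--\rho$.

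Put $a=[a^+\ a^-]$ and $b=[b^+\ b^-]$. On the circle, $aa^*=bb^*=2I$. Hence $s^++s^-\ge n$, and $g\geq\max(s^+,s^-)\geq n/2$. Moreover,
$$a(z)\sum_{l=0}^Ma_{M-l}^*z^l=2z^MI,\qquad b^\#(z)\sum_{l=0}^Mb_l^*z^l=2z^MI.\tag{11}$$

The columns of $a$ generate $A_M(L)$. Those of $b^\#$ generate $B_M(L)$, because $f^\#=z\,(zf)^\#$. In each identity of (11), the right side is zero over $\mathcal R_M$, and the constant term of the second factor has rank at least $\rho$. That factor thus has a $\rho\times\rho$ submatrix invertible over $\mathcal R_M$, which allows us to eliminate $\rho$ generators. Both modules have at most $g$ generators, and Remark 6 gives $\gamma_M(L)\le g$. □

Proof of the bound in (ii): Let $\Phi_0$ be the set of Jordan pairs. By Remark 2, it is a fiber of depth $M$. For $l=1,\dots,M$, choose an extreme point of the compact convex set of values taken by $v_l^+$ on $\Phi_{l-1}$. Let $\Phi_l\subset\Phi_{l-1}$ be the set where this value is taken.

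Then $\Phi_l$ is a fiber of depth $M-l$, and $\Phi_M$ is a single pair. The kernels $N_l$ of the sets $\Phi_l$ increase with $l$. Put $e_l=2n-D(N_l)$.

We claim that
$$\gamma_{M-l+1}(N_l)=n,\qquad1\le l\le M.\tag{12}$$
Otherwise, with $m=M-l+1$, Remark 6 provides $x$ and $y$ annihilating $A_m(N_l)$ and $B_m(N_l)$, with $x_0,y_0\neq0$. The matrix $\Delta(x,y)$ vanishes on $N_l^\pm$, and its block of index $l$ is nonzero. Adding small real multiples of it, of either sign, to a relative interior pair of $\Phi_l$ keeps that pair in $\Phi_{l-1}$. This contradicts the choice of an extreme point.

By (12) and Remark 6, every pair $L\subset N_l$ satisfies
$$D(N_l)\ge D(L)+n-\gamma_{M-l+1}(L).\tag{13}$$
With $l=1$ and the pair of Lemma 3, we obtain $D(N_1)\ge n+g\geq 3n/2$. So $e_1\le n/2$.

For $l\le M-2$, apply (13) at the indices $l+1$ and $l+2$, with $L=N_l$. Adding the two inequalities and using Lemma 2 at depth $M-l$, we get
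$$D(N_{l+1})+D(N_{l+2})\ge D(N_l)+2n,\qquad\text{that is,}\qquad e_l\ge e_{l+1}+e_{l+2}.$$
Since also $e_{M-1}\ge e_M$, backward induction gives $e_1\ge F_Me_M$. Therefore $e_M\le\lfloor n/(2F_M)\rfloor$.

The pair in $\Phi_M$ has total rank $2(M+1)n-D(N_M)=2Mn+e_M$. Remark 2 provides a minimal measure of this rank. □

## 8 Extremal examples

The following three examples complete the proof of the Main Theorem.

**Example 1: $2Mn$ points are needed.** Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the canonical basis of $\mathbb C^n$, and let $w_{k,l}=\mathrm e^{\mathrm j\pi(l+k/n)/M}$. Set
$$\mu=\sum_{k=0}^{n-1}\sum_{l=0}^{2M-1}(-1)^l\mathbf e_k\mathbf e_k^*\,\delta_{w_{k,l}},\qquad Q(z)=\operatorname{diag}\big(\operatorname{Re}(\mathrm e^{-\mathrm j\pi k/n}z^M)\big)_{k=0}^{n-1}.$$
By Remark 1, $\mu$ is minimal for $v=\mathcal F\mu$, with certificate $Q$. Every minimal measure is supported on the finite set where $\|Q\|=1$, so $\mu$ is the only one, by (iii). It has $2Mn$ support points and rank $2Mn$. This proves optimality in (i), and in (ii) when $n<2F_M$.

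**Example 2: for $M=1$, $\lfloor5n/2\rfloor$ atoms are needed.** Let $k=\lfloor n/2\rfloor$, and define
$$u_\pm(z)=\begin{bmatrix}I_k\\ \pm zI_k\end{bmatrix},\qquad\nu^\pm=(u_\pm u_\pm^*\lambda)\oplus\delta_{\pm1},\qquad Q(z)=\begin{bmatrix}0&\bar zI_k\\ zI_k&0\end{bmatrix}\oplus\operatorname{Re}z.$$
The last scalar summands are present only when $n$ is odd. By Remark 1, $\varepsilon\nu^+-\nu^-$ is minimal for its coefficients $v$, for every $\varepsilon>0$.

By Remark 2, every Jordan pair of $v$ has $v_0^+=\varepsilon I_n$. Thus $\operatorname{rank}V^+\ge n$ and $\|V^+\|\le2n\varepsilon$. It follows that $V^-=\mathrm T(\mathcal F\nu^-)+O(\varepsilon)$, uniformly over the Jordan pairs.

As $f$ ranges over the polynomials of degree at most one with coefficients in $\mathbb C^{2k}$, the function $u_-^*f$ ranges over all combinations of $\bar z,1,z$ with coefficients in $\mathbb C^k$. So $\mathrm T(\mathcal F\nu^-)$ has rank $3k+(n-2k)=n+k$. For small $\varepsilon$, every Jordan pair therefore has $\operatorname{rank}V^-\geq n+k$.

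By part (b) of Carathéodory's Theorem, every discrete minimal measure has rank at least $2n+k$. This proves optimality in (ii) for $M=1$.

**Example 3: several Jordan pairs.** Let $n=2$ and $u_\pm(z)=(1,\pm z^M)^{\rm T}$. For $|t|\le1$, set $\nu_t^\pm=(1\pm t\operatorname{Re}z^{2M})\,u_\pm u_\pm^*\lambda$. Then
$$\nu_t^+-\nu_t^-=2\begin{bmatrix}t\operatorname{Re}z^{2M}&\bar z^M\\ z^M&t\operatorname{Re}z^{2M}\end{bmatrix}\lambda .$$
The coefficients $v$ of this measure do not depend on $t$. The matrix $\mathrm T(v)$ is nonzero and has trace zero, so it is indefinite. All these measures are minimal, with certificate $Q=\frac12(u_+u_+^*-u_-u_-^*)$.

The $(2,1)$ entry of $(\mathcal F\nu_t^+)_{-M}$ equals $t/2$, so their Jordan pairs are distinct. Padding with zero rows and columns gives the same conclusion for every $n\ge2$. This proves the second assertion of (iv).

## 9 Case of rectangular coefficients

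We now drop the Hermitian symmetry. Consider (1) for $\mathbb C^{p\times q}$-valued measures and arbitrary $v_m\in\mathbb C^{p\times q}$, $|m|\le M$, still with the trace norm. By taking adjoints, we may assume that $p\ge q\geq1$. The case $q=1$ covers complex scalar measures and the multiple measurement vectors of [8].

**Proposition 3.** *In this setting, some minimal measure has rank at most $(2M+1)q$ and at most $2Mq+1$ support points. Both bounds are optimal. The minimal measure is unique if and only if every minimal measure is singular with respect to $\lambda$, and its rank is then at most $2Mq$.*

Proof: By duality, there is a $p\times q$ trigonometric polynomial $Q$ of degree at most $M$, with $\|Q\|\le1$, such that the density $H$ of every minimal measure satisfies $\operatorname{Re}\operatorname{tr}(Q^*H)=\|H\|_1$ almost everywhere. The singular value decomposition gives $H=Q(H^*H)^{1/2}$. So a minimal measure has the form $Q\omega$, with $\omega$ a positive $q\times q$ measure and $\operatorname{tr}\omega(\mathbb T)=\|v\|_{\rm a}$.

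Let $\omega'$ be a positive measure with the same Fourier coefficients as $\omega$ up to order $2M$. Then $Q\omega'$ explains $v$, and $\|Q\omega'\|_{\rm TV}\le\operatorname{tr}\omega'(\mathbb T)=\|v\|_{\rm a}$. Hence $Q\omega'$ is minimal, and equality of the norms shows that it has the same support as $\omega'$.

Carathéodory's Theorem at order $2M$ now gives the two bounds. If the minimal measure is unique, the block Toeplitz matrix of $\omega$ of order $2M$ must be flat, since otherwise any point could be placed in the support. The rank is then at most $2Mq$.

For optimality, take $Q=z^M[I_q\ 0]^{\rm T}$ and $v=\mathcal F(Q\omega)$. The minimal measures are exactly the measures $Q\omega'$ above. With $\omega=I_q\lambda$, every discrete one has rank at least $(2M+1)q$.

Next, take $\omega=gg^*\lambda$, where $g(z)=(1,z^{2M},\dots,z^{2M(q-1)})^{\rm T}$. The block Toeplitz matrix of $\omega$ of order $2M$ has rank $2Mq+1$. Its kernel contains the $q-1$ pointwise independent polynomials $\mathbf e_i-z^{2M}\mathbf e_{i+1}$. So every point mass of $\omega'$ has rank at most one, and at least $2Mq+1$ points are needed.

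It remains to show that two distinct minimal measures yield one that is not singular. Map $\mu$ to the Hermitian measure $\left[\begin{smallmatrix}0&\mu\\ \mu^*&0\end{smallmatrix}\right]$, which has twice its total variation. Any Hermitian matrix $H$ with off-diagonal block $B$ satisfies $\|H\|_1\geq2\|B\|_1$. So the Hermitian problem has value $2\|v\|_{\rm a}$ and two distinct solutions.

By (iii), one of its solutions has a nonzero absolutely continuous part. The off-diagonal block of that solution explains $v$, which forces $2\|B\|_1=\|H\|_1$ almost everywhere for its density. This block is therefore minimal and has a nonzero absolutely continuous part. □

## 10 Conclusion

For Hermitian matrix data of any size, we determined the largest number of frequencies that a minimal decomposition can require, and we characterized uniqueness. The largest number of atoms is $\lfloor5n/2\rfloor$ for $M=1$, and it is $2Mn$ when $n<2F_M$. When $M\ge2$ and $n\ge2F_M$, we have shown only that it lies between $2Mn$ and $2Mn+\lfloor n/(2F_M)\rfloor$. Whether $2Mn$ atoms always suffice for $M\geq2$ remains open.
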